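# Eliminating Divergence from Higher-order Recursion Schemes in Polynomial Time, and the Cost of Logical Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jochems' encoding of higher-order recursion schemes (HoRS) into coinductive Horn clauses first replaces every divergent node by an infinite path. This $\bot$-free transform rests on logical reflection, for which the known size bounds are towers of exponentials. We ask how large the transform has to be. For a HoRS of order $n\ge1$, we compute it in polynomial time without raising the order. We then remove the tower from reflection itself. Reflection of $\mu$-calculus formulas, selection of accepting runs of parity tree automata, and reflection and selection for a fixed MSO formula all take polynomial time with output of order $n+1$, or singly exponential time with output of order $n$. The trade-off is unavoidable: for every $n\geq1$, one fixed formula forces size $2^{\Omega(m)}$ at order $n$ on a family of inputs of size polynomial in $m$.

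## 1 Introduction

Jochems [9] has shown how to characterise the tree generated by a *higher-order recursion scheme* (HoRS) in coinductive higher-order constrained Horn clauses. His encoding expects a tree without divergent nodes. It is therefore preceded by the *$\bot$-free transform*, which replaces each $\bot$-labelled leaf by the path $b^\omega=b\,(b\,(\cdots))$.

The encoding is a simple pass over the syntax, whereas the transform is obtained from *logical reflection* [1, 2]. The known constructions for reflection and for removing divergence write a finite abstraction of all higher-order arguments into the output [1, 2, 7, 8, 18]. The resulting size bounds are towers of exponentials whose height grows with the order. We ask whether this growth is necessary.

Consider the order-2 HoRS
$$S=F\,\mathsf{succ}\,I\qquad F=\lambda\varphi\,\psi.\ \mathsf{cons}\,(W\varphi)\,(F\,\psi\,\varphi)\qquad W=\lambda\varphi.\ \varphi\,(W\varphi)\qquad I=\lambda x.\,x .$$
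It generates a list whose entries alternate between $\mathsf{succ}^\omega$ and $\bot$. Whether $W\varphi$ diverges depends on $\varphi$, and the usual remedy is one copy of $W$ for each possible behaviour of $\varphi$.

We keep a single copy and let it find out at run time. Before unfolding a call, the transformed scheme performs a silent trial run with a bounded amount of fuel. The bound is enormous, but a short higher-order program can count up to it.

The obstacle is the order. An argument of ground sort cannot be inspected without handing control to it, and passing a Boolean alongside it would raise the order. Our trial run simply assumes that all ground arguments converge. It therefore wrongly approves $I\,(W\,I)$, but it rejects $W\,I$ one step later. We prove that such a delayed rejection always occurs, and that the fuel is small enough to be counted within the original order.

**Contributions.** Let the input HoRS have order $n\ge1$.

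1. The $\bot$-free transform is computable in polynomial time, with output of order at most $n$ (Theorem 3.1). The polynomial does not depend on $n$. Hence the whole reduction of [9] runs in polynomial time.
2. Reflection of a $\mu$-calculus formula takes polynomial time with output of order at most $n+1$, and singly exponential time with output of order at most $n$. The same holds for selecting an accepting run of a nondeterministic parity tree automaton, if there is one, and for reflection and selection with a fixed monadic second-order (MSO) formula (Corollary 4.2).
3. At order $n$ the exponential cannot be avoided, even for one fixed formula and with unlimited computation time (Theorem 5.1).

Thus reflection costs one order or one exponential, while eliminating divergence costs neither. Our algorithms decide no property of the tree; they leave that work to the output. This is why they are compatible with the $n$-EXPTIME-hardness of model checking [16].

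**Outline.** Section 2 introduces an intermediate language with Booleans and counters. Section 3 gives the $\bot$-free transform, Section 4 treats reflection and selection, and Section 5 proves the lower bound. Section 6 discusses related work. Appendix A contains the proofs of the technical lemmas.

## 2 Preliminaries

### 2.1 Higher-order recursion schemes

*Sorts* are generated by $\sigma::=\iota\mid o\mid\sigma\to\sigma$, where $\iota$ is the sort of trees and $o$ that of Booleans. Both have order $0$, and $\mathrm{ord}(\sigma\to\tau)=\max(\mathrm{ord}\,\sigma+1,\mathrm{ord}\,\tau)$. A term is *ground* if it has sort $\iota$. We write $\exp_0(w)=w$ and $\exp_{j+1}(w)=2^{\exp_j(w)}$.

A HoRS $\mathcal G=\langle\mathcal N,\Sigma,\mathcal R,S\rangle$ uses sorts over $\iota$ only. Each nonterminal $F$ has one rule $\mathcal R(F)=\lambda\bar x.\,t$, where $t$ is a ground applicative term over $\mathcal N$, the ranked alphabet $\Sigma$ and $\bar x$. The *order* of $\mathcal G$ is the largest order of a nonterminal. We count order-0 inputs as having order 1.

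The *size* $|\mathcal G|$ is the number of symbols in the rules plus the number of distinct subsorts of the sorts of their subterms. It bounds the order and all arities. Sorts are stored with sharing; at any fixed order, writing them out in full changes sizes only polynomially.

*Head rewriting* is the relation $F\,\bar u\to t[\bar u/\bar x]$ on ground terms. A closed ground term *converges* if it rewrites to some $a\,\bar u$ with $a\in\Sigma$. Its tree then has root $a$, with the trees of $\bar u$ as children. Otherwise it *diverges* and its tree is $\bot$. As usual, this agrees with the least-fixpoint semantics in continuous functions over trees, called $\mathcal H$ in [9]. The tree of $S$ is $[\![\mathcal G]\!]$.

A *$\bot$-free transform* of $\mathcal G$ is a HoRS that generates $[\![\mathcal G]\!]$ with each $\bot$ replaced by $b^\omega$, for a fresh unary $b$. A *$\varphi$-reflection* of $\mathcal G$ is a HoRS that generates $[\![\mathcal G]\!]$ with the label $a$ changed to $\underline a$ at exactly the nodes satisfying $\varphi$.

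### 2.2 Schemes with Booleans

In a *Boolean HoRS*, $\mathcal R(F)$ may be any closed well-sorted $\lambda$-term built from nonterminals, terminals, the constants $\mathsf{true},\mathsf{false}:o$, and conditionals $\mathsf{if}\ e\ \mathsf{then}\ s\ \mathsf{else}\ t$ of sort $\iota$ or $o$. Its order is the largest order of a subterm. The connectives $\land,\lor,\lnot$ abbreviate conditionals, and we identify the two constants with $1$ and $0$.

Let $\approx$ be the least congruence on terms that contains

- $F\approx\mathcal R(F)$;
- the two equations that evaluate a conditional on a constant;
- $(\lambda x.t)\,u\approx t[u/x]$, where $u$ must be a constant if $x:o$.

By congruence, the last equation also holds when $x:o$ and $u$ is $\approx$-equal to a constant.

A Boolean HoRS *presents* a $\bot$-free tree $T$ if there are closed terms $t_v$, one for each node $v$, such that $t_\varepsilon=S$ and $t_v\approx a\,t_{v1}\cdots t_{vk}$, where $a$ is the label of $v$.

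**Lemma 2.1 (Compilation).** *Let a Boolean HoRS of size $s$ and order at most $n$, with $n\ge1$, present $T$.*

1. *A HoRS of order at most $n+1$ generating $T$ is computable in time $s^{O(1)}$. Its order is at most $n$ if the sorts of all subterms still have order at most $n$ after $o$ is replaced by $\iota\to\iota\to\iota$.*
2. *A HoRS of order at most $n$ generating $T$ is computable in time $2^{s^{O(1)}}$.*

We use the higher-order counters of Jones [10]; see also [11].

**Lemma 2.2 (Counters).** *Given $j,w\ge1$, one can construct in time polynomial in $j+w$ a list $C_j$ of sorts of order $j-1$, and rules of order at most $j$, all over $o$ only, with the following property. There is a relation "$c$ represents $i$" between lists $c:C_j$ of closed terms and numbers $0\le i<\exp_j(w)$ such that:*

- *a list $\mathsf{max}$ represents $\exp_j(w)-1$;*
- *if $c$ represents $i$, then $\mathsf{zero}\,c\approx\mathsf{true}$ for $i=0$ and $\mathsf{zero}\,c\approx\mathsf{false}$ otherwise;*
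- *if $c$ represents $i$, then $\mathsf{pred}\,c$ and $\mathsf{inc}\,c$ represent $i-1$ and $i+1$ modulo $\exp_j(w)$;*
- *for $j=1$, each member of a representing list is $\approx$-equal to a constant.*

We call these *counters of level $j$ and width $w$*.

## 3 The $\bot$-free transform

**Theorem 3.1.** *Given a HoRS of order $n\ge1$, a $\bot$-free transform of order at most $n$ is computable in polynomial time.*

Fix $\mathcal G$ and let $s=|\mathcal G|\geq2$. We describe the construction for $n\ge2$ first. It uses counters of level $n-1$ and width $2s^2$, so $\mathsf{max}$ represents $N=\exp_{n-1}(2s^2)-1$.

**Optimistic terms.** Let $\mathsf{ok}$ be a fresh nullary terminal. For an applicative term $t$, the term $t^\circ$ replaces ground arguments by $\mathsf{ok}$. Formally, single symbols are unchanged, and
$$(t\,u)^\circ=t^\circ\,\mathsf{ok}\ \text{ if }u:\iota,\qquad (t\,u)^\circ=t^\circ\,u^\circ\ \text{ otherwise.}$$

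**Trial runs.** Add the rule $B=b\,B$. For each rule $\mathcal R(F)=\lambda\bar x.\,t$, add
$$F^\flat=\lambda k\,c\,\bar x.\ \mathsf{if}\ \mathsf{zero}\,c\ \mathsf{then}\ B\ \mathsf{else}\ t\langle k,\mathsf{pred}\,c\rangle .$$
Here $k:\iota$ is a continuation. The term $t\langle k,c\rangle$ replaces each nonterminal $G$ of $t$ by $G^\flat\,k\,c$, and each terminal, including $\mathsf{ok}$, by $\lambda\bar y.\,k$. So a trial run passes control to $k$ at its first terminal, and to $B$ if the fuel runs out.

**Shadows.** Each non-ground variable $x:\sigma$ gets a companion $\hat x:\iota\to\sigma$. The *shadow* of an applicative term $u$, other than a ground variable, is
$$\mathrm{sh}(u)=\lambda k.\ u^\circ\langle k,\mathsf{max}\rangle\,[\hat x\,k/x]_x .$$
The substitution covers all variables of $u^\circ$, since none of them is ground.

**The transformed scheme.** Every non-ground argument now travels with its shadow. Put $\iota^\dagger=\iota$ and
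$$(\iota\to\tau)^\dagger=\iota\to\tau^\dagger,\qquad(\sigma\to\tau)^\dagger=\sigma^\dagger\to(\iota\to\sigma)\to\tau^\dagger\quad(\sigma\ne\iota).$$
Variables and nonterminals of sort $\sigma$ get copies $x^\dagger,F^\dagger:\sigma^\dagger$. Terminals are unchanged, and
$$(t\,u)^\dagger=t^\dagger u^\dagger\ \text{ if }u:\iota,\qquad (t\,u)^\dagger=t^\dagger\,u^\dagger\,\mathrm{sh}(u)\ \text{ otherwise.}$$
For $\mathcal R(F)=\lambda\bar x.\,t$, the new rule is
$$F^\dagger=\lambda\bar x^\dagger.\ \mathrm{sh}(F\,\bar x)\ t^\dagger ,$$
where the list $\bar x^\dagger$ contains $\hat x$ after each non-ground $x^\dagger$. The start symbol is $S^\dagger$.

For $n=1$, take $N=s(s+1)$ and move the fuel into the names. That is, use nonterminals $F^\flat_0,\dots,F^\flat_N$ and resolve the zero tests during the construction. No Booleans then occur.

### 3.1 Correctness

The first lemma says that optimism only delays the detection of divergence.

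**Lemma 3.2 (Optimism).** *Let $t$ be a closed ground term of $\mathcal G$. If $t$ converges, so does $t^\circ$. If $t$ diverges, then $t\to^*t'$ for some $t'$ such that $t'^\circ$ diverges.*

The second says that the fuel suffices. Let $\Omega:\iota$ be a constant. For $\mathcal R(F)=\lambda\bar x.\,t$, put $F^{(0)}=\lambda\bar x.\,\Omega$ and $F^{(j+1)}=\lambda\bar x.\,t^{(j)}$. Here $t^{(j)}$ replaces each nonterminal $G$ by $G^{(j)}$ and each terminal by $\lambda\bar y.\,\mathsf{ok}$. For closed ground $t$, the $\beta$-normal form of $t^{(j)}$ is $\mathsf{ok}$ or $\Omega$.

**Lemma 3.3 (Fuel).** *A closed ground term $t$ over $\mathcal N\cup\Sigma\cup\{\mathsf{ok}\}$ converges if and only if $t^{(N)}$ normalises to $\mathsf{ok}$.*

Note that $N$ does not depend on $t$.

*Proof of Theorem 3.1.* If $c$ represents $j$, induction on $j$ gives $F^\flat\,k\,c\approx F^{(j)}[k/\mathsf{ok},B/\Omega]$. By Lemma 3.3, every closed ground $t$ therefore satisfies
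$$\mathrm{sh}(t)\,k\ \approx\ (t^\circ)^{(N)}[k/\mathsf{ok},B/\Omega]\ \approx\ \begin{cases}k&\text{if }t^\circ\text{ converges,}\\ B&\text{otherwise.}\end{cases}\tag{1}$$

Let $\bar u$ be closed. We have $(v[\bar u/\bar x])^\circ=v^\circ[\bar u^\circ/\bar x]$ and $\mathrm{sh}(u_i)\,k\approx u_i^\circ\langle k,\mathsf{max}\rangle$. So substituting $\mathrm{sh}(u_i)$ for $\hat x_i$ turns $\mathrm{sh}(v)$ into $\mathrm{sh}(v[\bar u/\bar x])$, up to $\approx$. By induction on $v$, also substituting $u_i^\dagger$ for $x_i^\dagger$ turns $v^\dagger$ into $(v[\bar u/\bar x])^\dagger$, up to $\approx$. Hence every head step $t\to t'$ between closed terms gives
$$t^\dagger\approx\mathrm{sh}(t)\ t'^\dagger.\tag{2}$$

Suppose $t\to^*a\,\bar u$. All terms on the way converge, so Lemma 3.2, (1) and (2) give $t^\dagger\approx a\,\bar u^\dagger$. Suppose instead that $t$ diverges. By Lemma 3.2 there is a first $t'$ in its rewriting sequence for which $t'^\circ$ diverges, and $t^\dagger\approx t'^\dagger\approx B$. Since $B\approx b\,B$, the Boolean HoRS presents the required tree.

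The construction is polynomial, because each argument subterm contributes one shadow and shadows are not nested.

It remains to check the order. For $\sigma\ne\iota$ we have $\mathrm{ord}(\iota\to\sigma)=\mathrm{ord}\,\sigma$, so $\dagger$ preserves orders. When $o$ is replaced by $\iota\to\iota\to\iota$, counters get order $n-1$, and both their rules and the $F^\flat$ get order at most $n$. Lemma 2.1(1) yields a HoRS of order at most $n$. $\square$

**Remark 3.4.** The same proof works if $B$ rewrites to a fresh nullary terminal. So $\bot$ can be turned into an ordinary leaf label at the same cost.

The relational lift of [9, Section 3] translates each subterm once, and the transform preserves and reflects equality of trees. We obtain the following.

**Corollary 3.5.** *The Horn clause instances that [9] associates with two HoRS are computable in polynomial time. For each $n\ge1$, equivalence of HoRS of order at most $n$ reduces in polynomial time to the case of $\bot$-free trees at order at most $n$.*

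## 4 Reflection and selection

An *alternating parity automaton* $\mathcal A$ has states $Q$, an initial state $q_0$ and priorities $\pi:Q\to\{0,\dots,d\}$. For each $q\in Q$ and $a\in\Sigma$, it has a positive Boolean formula $\delta(q,a)$ over atoms $(i,q')$ with $1\le i\le\mathrm{ar}(a)$. We count $d$ in its size $|\mathcal A|$.

Acceptance is defined by a game. At a node labelled $a$ in state $q$, Eve picks a set of atoms satisfying $\delta(q,a)$. Adam picks an atom $(i,q')$ from it, and play moves to child $i$ in state $q'$. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even.

We treat reflection and selection together. An *annotator* is such an automaton with a set $Q_{\rm w}\ni q_0$ of *writing* states. For $q\in Q_{\rm w}$, the formula $\delta(q,a)$ is given as a disjunction of *clauses*
$$\gamma=\psi\land(1,q_1)\land\dots\land(k,q_k),\qquad k=\mathrm{ar}(a),\quad q_1,\dots,q_k\in Q_{\rm w},$$
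where $\psi$ is any positive formula. Each clause carries an output terminal $\mathrm{out}(\gamma)$ of arity $k$.

An *annotation* of a tree relabels each node $v$ by $\mathrm{out}(\gamma_v)$, for a choice of states $q_v$ and clauses $\gamma_v$ such that:

- $q_\varepsilon=q_0$, the clause $\gamma_v$ belongs to $\delta(q_v,a)$ for the label $a$ of $v$, and $q_{vi}$ is its $i$-th writing state;
- the formula $\psi$ of $\gamma_v$ is true when $(i,q')$ is read as "$\mathcal A$ accepts the subtree at $vi$ from $q'$";
- the states along every infinite branch satisfy the parity condition.

**Theorem 4.1.** *Let $\mathcal G$ have order $n\ge1$ and a $\bot$-free tree, and let $\mathcal A$ be an annotator that accepts $[\![\mathcal G]\!]$. Put $s=|\mathcal G|+|\mathcal A|$. A HoRS generating an annotation of $[\![\mathcal G]\!]$ is computable in time $s^{O(1)}$ at order at most $n+1$, and in time $2^{s^{O(1)}}$ at order at most $n$.*

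**Corollary 4.2.** *Let $\mathcal G$ have order $n\ge1$, and regard $\bot$ as an ordinary leaf label. Within the two bounds of Theorem 4.1, in the combined size of the input, one can compute:*

1. *a $\varphi$-reflection of $\mathcal G$, for a given $\mu$-calculus formula $\varphi$;*
2. *a HoRS generating an accepting run of a given nondeterministic parity tree automaton on $[\![\mathcal G]\!]$, if there is one;*
3. *for a fixed alphabet and a fixed MSO formula $\varphi(X)$, a HoRS generating $[\![\mathcal G]\!]$ with a witness $X$ marked, if there is one. In particular, one can compute reflections for a fixed MSO formula $\varphi(x)$.*

*Proof.* By Remark 3.4 we may assume that the tree is $\bot$-free. A nondeterministic automaton is an annotator with $Q_{\rm w}=Q$ and $\psi=\mathsf{true}$, which gives (2). For (3), use Rabin's theorem [20] to obtain such an automaton that guesses and outputs $X$. Reflection is the case $\forall x.\,(x\in X\leftrightarrow\varphi(x))$.

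For (1), translate $\varphi$ and $\lnot\varphi$ in polynomial time into states $q_+$ and $q_-$ of an alternating parity automaton that may also stay at the current node [21]. To remove these stationary moves, replace each $k$-ary terminal $a$ in $\mathcal G$ by a nonterminal $T_a=\lambda\bar x.\ a'\,\bar x\,(T_a\,\bar x)$. Every node now has a copy of itself as child $k+1$, and staying becomes moving to that child.

Add one writing state, of priority 0, with two clauses for $a'$. The first has $\psi=(k+1,q_+)$ and output $\underline a'$. The second has $\psi=(k+1,q_-)$ and output $a'$. This annotator accepts the tree, and its unique annotation marks the nodes satisfying $\varphi$. Apply Theorem 4.1. Finally, turn $a'$ and $\underline a'$ into the nonterminals $\lambda\bar x\,y.\,a\,\bar x$ and $\lambda\bar x\,y.\,\underline a\,\bar x$. $\square$

### 4.1 The construction

We translate each term twice. The Boolean translation computes whether Eve wins. It combines the two reductions of Kobayashi, Lozes and Bruse [11]: arguments are copied once for each priority, and fixpoints are unrolled with counters. The tree translation consults the Boolean one to choose clauses, and uses the same counters as the memory of Eve's strategy.

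**Flat rules.** We may assume that every argument in a rule body is a variable or a nonterminal applied to variables. To achieve this, replace each other argument $u$, innermost first, by $G_u\,\bar x$. Here $\bar x$ lists the parameters of the rule, and $G_u=\lambda\bar x\,\bar y.\ u\,\bar y$ is new. This takes polynomial time and preserves the tree and the order.

**Clocks.** Let $J=Q\times\{0,\dots,d\}$ and $r=|\mathcal G|\cdot|J|$. We use counters of level $n$ and width $2r$, so now $N=\exp_n(2r)-1$. A *clock* is a tuple $c=(c_0,\dots,c_d)$ of counters. Define
$$\begin{aligned}\mathrm{dec}_m\,c&=(\mathsf{max},\dots,\mathsf{max},\ \mathsf{pred}\,c_m,\ c_{m+1},\dots,c_d),\\ \mathrm{keep}_m\,c&=(\mathsf{max},\dots,\mathsf{max},\ c_m,\ c_{m+1},\dots,c_d).\end{aligned}$$
For odd $m$, let $\mathrm{next}_m=\mathrm{dec}_m$ and $e_m=\mathsf{false}$. For even $m$, let $\mathrm{next}_m=\mathrm{keep}_m$ and $e_m=\mathsf{true}$.

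**Tags.** In a *tagged* term, each occurrence of a nonterminal has the form $F^{c,p}$, for a clock $c$ and a priority $p$. The priority records the largest one seen since the occurrence was created. The term $t^c$ tags all nonterminals of $t$ with $(c,0)$. The term $t{\uparrow}m$ replaces each $p$ by $\max(p,m)$.

**Translations.** Sorts are translated by $\lfloor\iota\rfloor=o$, $\lceil\iota\rceil=\iota$ and
$$\lfloor\sigma\to\tau\rfloor=\lfloor\sigma\rfloor^J\to\lfloor\tau\rfloor,\qquad\lceil\sigma\to\tau\rceil=\lceil\sigma\rceil^J\to\lfloor\sigma\rfloor^J\to\lceil\tau\rceil ,$$
where the exponent $J$ denotes $|J|$ curried arguments. Both translations preserve order. For $(q,m)\in J$, tagged terms are translated by
$$\begin{aligned}
\lfloor x\rfloor_{q,m}&=\hat x_{q,m}&\lceil x\rceil_{q,m}&=x_{q,m}\\
\lfloor F^{c,p}\rfloor_{q,m}&=Y_{F,q,\max(p,m)}\,c&\lceil F^{c,p}\rceil_{q,m}&=Z_{F,q,\max(p,m)}\,c\\
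\lfloor t\,u\rfloor_{q,m}&=\lfloor t\rfloor_{q,m}\ \lfloor u\rfloor_{\ge m}&\lceil t\,u\rceil_{q,m}&=\lceil t\rceil_{q,m}\ \lceil u\rceil_{\ge m}\ \lfloor u\rfloor_{\ge m}.
\end{aligned}$$
Here $\lfloor u\rfloor_{\ge m}$ is the list $(\lfloor u\rfloor_{q',\max(m,m')})_{(q',m')\in J}$, and likewise for $\lceil u\rceil_{\ge m}$. For parameters $\bar x=x^1\dots x^k$, the binders $\lambda\lfloor\bar x\rfloor$ and $\lambda\lceil\bar x\rceil$ bind their copies in the order prescribed by the sorts.

For a formula $\theta$, let $\hat\theta$ replace each atom $(i,q')$ by $\hat x^i_{q',\pi(q')}$. For a terminal $a$, put $\lfloor a\rfloor_{q,m}=\lambda\lfloor\bar x\rfloor.\,\widehat{\delta(q,a)}$. The term $\lceil a\rceil_{q,m}$ binds $\lceil\bar x\rceil$ and tests $\hat\gamma$ for the clauses $\gamma$ of $\delta(q,a)$ in turn. At the first true one it returns
$$\mathrm{out}(\gamma)\ x^1_{q_1,\pi(q_1)}\cdots x^k_{q_k,\pi(q_k)} .$$
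If none is true, or if $q\notin Q_{\rm w}$, it returns a looping nonterminal.

**Rules.** For $\mathcal R(F)=\lambda\bar x.\,t$, put
$$\begin{aligned}
X_{F,q}&=\lambda c\,\lfloor\bar x\rfloor.\ \lfloor t^c\rfloor_{q,0}\\
Y_{F,q,m}&=\lambda c\,\lfloor\bar x\rfloor.\ \mathsf{if}\ \mathsf{zero}\,c_m\ \mathsf{then}\ e_m\ \mathsf{else}\ X_{F,q}\,(\mathrm{dec}_m\,c)\,\lfloor\bar x\rfloor\\
Z_{F,q,m}&=\lambda c\,\lceil\bar x\rceil.\ \lceil t^{\,\mathrm{next}_m c}\rceil_{q,0}.
\end{aligned}$$
Let $S_0$ be $S$ tagged with the clock $(\mathsf{max},\dots,\mathsf{max})$ and priority 0. The start symbol rewrites to $\lceil S_0\rceil_{q_0,0}$.

This Boolean HoRS has order at most $n$, because counters have order $n-1$. It has polynomial size, because the rules are flat.

### 4.2 Correctness

A *position* is a pair $(t,q)$ of a closed ground tagged term and a state, where all counters in tags represent numbers. We identify these counters with their numbers. Positions admit two kinds of step.

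- A *descent* leads from $(a\,\bar u,q)$ to some $(u_i{\uparrow}\pi(q'),q')$.
- An *unfolding* leads from $P=(F^{c,p}\,\bar u,q)$ to $P[c']=(t^{c'}[\bar u/\bar x],q)$ for some clock $c'$, where $\mathcal R(F)=\lambda\bar x.\,t$. *Eve's unfolding* takes $c'=\mathrm{next}_p\,c$.

Structural induction gives two syntactic identities:
$$\lfloor t{\uparrow}m\rfloor_{q,m'}=\lfloor t\rfloor_{q,\max(m,m')}\ \ (t\text{ closed}),\qquad\lfloor t[u/x]\rfloor_{q,m}=\lfloor t\rfloor_{q,m}\big[\lfloor u\rfloor_{q',m'}/\hat x_{q',m'}\big]_{J}.\tag{3}$$
They also hold for $\lceil-\rceil$, with both families of variables substituted.

**Lemma 4.3 (Evaluation).** *There is a function $\mathrm{val}$ from positions to $\{0,1\}$ with the following properties.*

- *(a) $\lfloor t\rfloor_{q,m}\approx\mathrm{val}(t{\uparrow}m,q)$.*
- *(b) $\mathrm{val}(a\,\bar u,q)$ is the value of $\delta(q,a)$ when each atom $(i,q')$ has the value $\mathrm{val}(u_i{\uparrow}\pi(q'),q')$.*
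- *(c) Let $P=(F^{c,p}\,\bar u,q)$. If $c_p=0$, then $\mathrm{val}\,P=e_p$. If $c_p>0$, then $\mathrm{val}\,P=\mathrm{val}\,P[\mathrm{dec}_p\,c]$. If $c_p=N$, then also $\mathrm{val}\,P=\mathrm{val}\,P[\mathrm{keep}_p\,c]$.*

An occurrence of a nonterminal is *born* at the unfolding that introduces it as part of a rule body. Later copies inherit its birth. The next lemma is a form of a fact used by Kobayashi and Ong [12].

**Lemma 4.4 (Chains).** *Every infinite sequence of steps contains unfoldings $j_1<j_2<\cdots$ such that the occurrence unfolded at $j_{l+1}$ was born at $j_l$.*

Call a position $(t,q)$ *good* if it has value 1, the tree of $t$ is $\bot$-free, and all its clocks have $c_m=N$ for every even $m$.

**Lemma 4.5 (Strategy).**

1. *Eve's unfolding preserves goodness.*
2. *Along an infinite sequence of descents and Eve's unfoldings through good positions, the states entered satisfy the parity condition.*
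3. *If $(t,q)$ is good, then $\mathcal A$ accepts the tree of $t$ from $q$.*
4. *If $\mathcal A$ accepts $[\![\mathcal G]\!]$, then $(S_0,q_0)$ is good.*

*Proof.* (1) We use Lemma 4.3(c). If $p$ is even, then $c_p=N$, so the value is preserved. If $p$ is odd, value 1 forces $c_p>0$, and the value is again preserved. The operation $\mathrm{next}_p$ lowers no counter of even index.

(2) There are infinitely many descents, because the trees are $\bot$-free. Let $p$ be the largest priority entered infinitely often. Take a chain from Lemma 4.4, and let $(c^l,p_l)$ be the tag unfolded at $j_l$. Then $c^{l+1}=\mathrm{next}_{p_l}\,c^l$. Moreover, $p_{l+1}$ is the largest priority entered between $j_l$ and $j_{l+1}$, or 0 if there is none.

So eventually $p_l\le p$, with equality infinitely often. From then on, counter $p$ is never reset. If $p$ were odd, this counter would be decremented infinitely often, each time from a positive value by the proof of (1). That is impossible.

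(3) Eve unfolds until a terminal appears. She then picks the atoms of value 1, which satisfy the transition formula by Lemma 4.3(b). All positions reached are good, so she wins by (2).

(4) Exchange 0 with 1 and even with odd. That is, consider positions of value 0 whose odd counters equal $N$, and unfold with $\mathrm{dec}_p$ for even $p$ and $\mathrm{keep}_p$ for odd $p$. The proofs of (1) and (2) show that such positions are preserved, and that the largest priority seen infinitely often is odd. By Lemma 4.3(b), every set that Eve can pick contains an atom of value 0, which Adam chooses. Thus $\mathrm{val}(S_0,q_0)=0$ would give Adam a winning strategy. $\square$

*Proof of Theorem 4.1.* We attach to each node $v$ a good position $(t_v,q_v)$ such that $q_v\in Q_{\rm w}$ and $t_v$ generates the subtree at $v$. The root receives $(S_0,q_0)$.

From $(t_v,q_v)$, finitely many of Eve's unfoldings lead to a good position $(a\,\bar u,q_v)$. The rules for $Z$ and (3) give $\lceil t_v\rceil_{q_v,0}\approx\lceil a\,\bar u\rceil_{q_v,0}$. The $\beta$-steps are permitted because all Boolean arguments equal constants, by Lemmas 2.2 and 4.3(a).

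By Lemma 4.3(b), some clause of $\delta(q_v,a)$ has value 1. Let $\gamma_v$ be the first one, let $q_{vi}$ be its writing states, and put $t_{vi}=u_i{\uparrow}\pi(q_{vi})$. These positions are good. By Lemma 4.3(a) and (3),
$$\lceil t_v\rceil_{q_v,0}\ \approx\ \mathrm{out}(\gamma_v)\ \lceil t_{v1}\rceil_{q_{v1},0}\cdots\lceil t_{vk}\rceil_{q_{vk},0}.$$
So the Boolean HoRS presents the tree labelled by the $\mathrm{out}(\gamma_v)$. This tree is an annotation: the positive formulas $\psi$ hold by Lemma 4.5(3), and the branches satisfy the parity condition by Lemma 4.5(2). The two parts of Lemma 2.1 give the two bounds. $\square$

## 5 A lower bound at the same order

**Theorem 5.1.** *There are an alphabet and a $\mu$-calculus formula $\varphi$ with the following property. For every $n\ge1$ there are HoRS $\mathcal G_1,\mathcal G_2,\dots$ of order at most $n$, with $\bot$-free trees and $|\mathcal G_m|=m^{O(1)}$, such that every $\varphi$-reflection of $\mathcal G_m$ of order at most $n$ has size $2^{\Omega(m)}$.*

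The alphabet consists of a ternary $\mathsf{cond}$, a binary $\mathsf{br}$, unary $\mathsf{probe}$ and $b$, and nullary $\mathsf{tt}$ and $\mathsf{ff}$. Let $\mathrm{ev}$ be the least partial function from trees to $\{0,1\}$ such that $\mathrm{ev}(\mathsf{tt})=1$, $\mathrm{ev}(\mathsf{ff})=0$, and $\mathrm{ev}(\mathsf{cond}\,T_1\,T_2\,T_3)$ is $\mathrm{ev}(T_2)$ or $\mathrm{ev}(T_3)$ according to whether $\mathrm{ev}(T_1)$ is 1 or 0.

The formula $\varphi$ says that the node is labelled $\mathsf{probe}$ and that its child evaluates to 1. It belongs to the $\mu$-calculus, because $\mathrm{ev}^{-1}(1)$ and $\mathrm{ev}^{-1}(0)$ are defined by a simultaneous least fixpoint. We identify addresses in $\{1,2\}^k$ with bit strings.

**Lemma 5.2 (Truth tables).** *Suppose that rules over $o$ only, of order at most $n$ and size $s$, define $E:o^k\to o$ with $E\,x\approx f(x)$ for all $x\in\{0,1\}^k$. Then some HoRS of order at most $n$ and size $s^{O(1)}$ has a $\bot$-free tree in which $\varphi$ holds at exactly the addresses in $f^{-1}(1)$.*

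**Lemma 5.3 (Simulation, after [10]).** *Let $n\ge2$, and let $f:\{0,1\}^*\to\{0,1\}$ be computable in time $\exp_n(O(m))$ on inputs of length $m$. Then the restriction of $f$ to $\{0,1\}^m$ is defined, in the sense of Lemma 5.2, by rules of order at most $n$ and size $m^{O(1)}$.*

We also use a theorem of Kobayashi and Ong [13, Theorem 4.2]. Given an order-$n$ HoRS with a $\bot$-free tree and an alternating parity automaton without conjunctions, acceptance is decidable in time $\exp_{n-1}(s^{O(1)})$, where $s$ is their combined size.

*Proof of Theorem 5.1.* **Case $n\ge2$.** Let $s=2^{\lfloor m/2\rfloor}$. Consider the HoRS $\mathcal K$ of order at most $n$ and size at most $s$ over the marked alphabet. Each determines a function $f_{\mathcal K}:\{0,1\}^m\to\{0,1\}$, which says whether the node at a given address exists and is marked.

A conjunction-free automaton with $m+1$ states can follow one address and test the mark. By Theorem 3.1 and the theorem just cited, each value $f_{\mathcal K}(x)$ is computable in time $\exp_{n-1}((s+m)^{O(1)})=\exp_n(O(m))$.

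Up to renaming there are $2^{O(s\log s)}$ such schemes, which is fewer than $2^{2^m}$ for large $m$. Let $f_m$ be the lexicographically first function that differs from every $f_{\mathcal K}$, or the zero function if there is none. Exhaustive search finds $f_m$ in time $2^{2^{O(m)}}\cdot\exp_n(O(m))$. This is $\exp_n(O(m))$, since $n\ge2$.

Lemmas 5.3 and 5.2 turn $f_m$ into a HoRS $\mathcal G_m$ of size $m^{O(1)}$. Any $\varphi$-reflection $\mathcal K$ of $\mathcal G_m$ has $f_{\mathcal K}=f_m$. For large $m$, it therefore has order above $n$ or size above $s$.

**Case $n=1$.** Apply Lemma 5.2 to the formula that tests whether the two halves of a $2m$-bit string agree. The marked addresses are then $L_m=\{yy\mid y\in\{0,1\}^m\}$.

An order-1 reflection of size $s$ yields a context-free grammar for $L_m$ of size $O(s^2)$, by a standard construction [4]. It has a symbol $\langle u,z\rangle$ for each ground subterm $u$ of a rule body and each $z$ that is a parameter of that rule or $*$. This symbol generates the addresses, in the tree of $u$, of the occurrences of $z$, or of the marked nodes if $z=*$. The productions are
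$$\langle x,x\rangle\to\varepsilon,\qquad\langle\underline a\,\bar u,*\rangle\to\varepsilon,\qquad\langle g\,\bar u,z\rangle\to i\,\langle u_i,z\rangle,$$
$$\langle F\,\bar u,z\rangle\to\langle t,x_i\rangle\langle u_i,z\rangle,\qquad\langle F\,\bar u,*\rangle\to\langle t,*\rangle,$$
where $g$ is any terminal and $\mathcal R(F)=\lambda\bar x.\,t$. The start symbol is $\langle\mathcal R(S),*\rangle$.

Grammars for $L_m$ are known to be exponentially large [5]; we recall the argument. Pass to Chomsky normal form, with $M=s^{O(1)}$ nonterminals. By following heavier children in a parse tree of $yy$, we find a nonterminal $A$ that derives a factor of length in $(m/2,m]$, starting at some position $i$.

Suppose that $yy$ and $zz$ give the same pair $(A,i)$. Replacing the factor of $yy$ by that of $zz$ gives a word of $L_m$. A square of length $2m$ is determined by its letters outside any factor of length at most $m$, so the two factors are equal. Each pair $(A,i)$ thus fixes more than $m/2$ bits of $y$. Hence $2mM\ge2^{m/2}$, and $s=2^{\Omega(m)}$. $\square$

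Reflection for a fixed formula is an instance of selection, so the lower bound applies to selection too.

## 6 Conclusion and related work

**Divergence.** Divergence was removed through reflection in [2, Corollary 8.1] and [9, Lemma 2.7], and through type annotations by Haddad [7]. To our knowledge, Theorem 3.1 is the first polynomial bound. It bypasses the marked intermediate scheme of [9]. The saving of one exponential in Lemma 3.3 has the same source as that for disjunctive automata in [13]: a first-order function passes control to at most one argument.

**Reflection and selection.** Reflection is due to Broadbent, Carayol, Ong and Serre [1], and selection to Carayol and Serre [3]. Other constructions appear in [6, 8, 18]. The closest to ours is that of Salvati and Walukiewicz [18], where an argument is accompanied by its value in a finite model. We accompany it by a program that computes this value.

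The Boolean half of Section 4 adapts [11], which reduces decision problems to each other, and the clocks are the signatures of Streett and Emerson [19]. Schemes with finite data appear in [14], and Lemma 2.1(2) resembles Parys' order reduction [17]. What is new here is the order-preserving transform, the size bounds for reflection and selection, and the lower bound.

**Equivalence.** Xiao and Sun [22] have shown that HoRS equivalence is undecidable at order four. The conditional decision procedure of [9] therefore cannot be completed in general. Our results concern the translations and do not depend on that procedure.

**Limits.** Our outputs are small, but they may take very many steps to produce a node, and we claim no faster model checking. We also do not claim that safety is preserved. It remains open here which properties admit polynomial-size reflection at the same order.

## A Correctness proofs

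We use the following estimate twice. Suppose that $1\le r\le\nu_1$, that $2\nu_1\le2^w$, and that $\nu_{j+1}=r\,2^{\nu_j}$. Then
$$\nu_j<\exp_j(w)\quad\text{for all }j\ge1.\tag{4}$$
Indeed, $2r\le2^{\nu_j}$ gives $2\nu_{j+1}\le2^{2\nu_j}$, so $2\nu_j\le\exp_j(w)$ by induction.

### A.1 Compilation and counters

*Proof of Lemma 2.1.* It suffices to produce rules without Booleans. Lambda lifting and $\eta$-expansion turn these into a HoRS with the same meaning, in polynomial time. If all subterms have order at most $n'\ge1$, then all bound variables have order below $n'$, so the new nonterminals have order at most $n'$.

In both parts we show that $\approx$-equal terms have translations with equal meanings in $\mathcal H$. The equations $t_v\approx a\,t_{v1}\cdots t_{vk}$ then imply, by induction on depth, that the start symbol denotes $T$.

Put $\mathbf B=\iota\to\iota\to\iota$, $\mathbf 1=\lambda xy.\,x$ and $\mathbf 0=\lambda xy.\,y$. Let $\mathrm{case}(e,t,t')=\lambda\bar y.\ e\,(t\,\bar y)\,(t'\,\bar y)$, where $t\,\bar y$ is ground.

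(1) Replace $o$ by $\mathbf B$, the constants by $\mathbf 1$ and $\mathbf 0$, and conditionals by $\mathrm{case}$. This validates all the equations and raises each order by at most one.

(2) Let $I(\sigma)$ be the set of assignments of bits to those arguments of $\sigma$ that have sort $o$. Define
$$\iota^\sharp=\iota,\qquad o^\sharp=\mathbf B,\qquad(o\to\tau)^\sharp=\tau^\sharp,\qquad(\sigma\to\tau)^\sharp=(\sigma^\sharp)^{I(\sigma)}\to\tau^\sharp\quad(\sigma\ne o).$$
By induction, $\mathrm{ord}\,\sigma^\sharp\le\mathrm{ord}\,\sigma$ for every $\sigma\ne o$. Also $\mathrm{ord}\,o^\sharp=1\le n$.

Translate a term $t:\sigma$ into a family of terms $t_\eta:\sigma^\sharp$, for $\eta\in I(\sigma)$. We omit $\eta$ when $I(\sigma)$ is a singleton. Variables and nonterminals are split into copies $x_\eta$ and $F_\eta$, with rules $F_\eta=\mathcal R(F)_\eta$. Terminals are kept, and constants and conditionals are treated as in (1). The remaining clauses are
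$$\begin{aligned}
(t\,u)_\eta&=t_\eta\,(u_\theta)_\theta,&(\lambda x.t)_\eta&=\lambda(x_\theta)_\theta.\ t_\eta&&\text{for }u,x\text{ not of sort }o,\\
(t\,u)_\eta&=\mathrm{case}(u,t_{1\eta},t_{0\eta}),&(\lambda x.t)_{i\eta}&=t_\eta[\mathbf i/x]&&\text{for }u,x:o,\ i\in\{0,1\}.
\end{aligned}$$
The translation is compositional, so equality of the meanings of all components is a congruence. Induction on $t$ gives $(t[u/x])_\eta=t_\eta[u_\theta/x_\theta]_\theta$. This validates $\beta$ for non-Boolean arguments and for Boolean constants. The other equations are immediate.

Each clause multiplies the size by at most $2^{O(s)}$, and terms have depth at most $s$. The total size is $2^{O(s^2)}$. $\square$

*Proof of Lemma 2.2.* Let $C_1$ consist of $w$ copies of $o$. A list represents $i$ if its members are $\approx$-equal to the binary digits of $i$. The operations are Boolean formulas of polynomial size, one for each output digit.

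Let $C_{j+1}$ be the single sort $C_j\to o$. A term $f$ represents $\sum_i\beta_i2^i$, with $i<\exp_j(w)$ and $\beta_i\in\{0,1\}$, if $f\,c\approx\beta_i$ whenever $c$ represents $i$. Define
$$\begin{aligned}
\mathsf{low}_j\,f\,c&=\mathsf{if}\ \mathsf{zero}_j\,c\ \mathsf{then}\ \mathsf{false}\ \mathsf{else}\ \big(f\,(\mathsf{pred}_j\,c)\lor\mathsf{low}_j\,f\,(\mathsf{pred}_j\,c)\big)\\
\mathsf{max}_{j+1}\,c&=\mathsf{true}\\
\mathsf{zero}_{j+1}\,f&=\lnot(f\,\mathsf{max}_j\lor\mathsf{low}_j\,f\,\mathsf{max}_j)\\
\mathsf{pred}_{j+1}\,f\,c&=\mathsf{if}\ \mathsf{low}_j\,f\,c\ \mathsf{then}\ f\,c\ \mathsf{else}\ \lnot f\,c\\
\mathsf{inc}_{j+1}\,f\,c&=\mathsf{if}\ \mathsf{low}_j\,(\lambda c'.\,\lnot f\,c')\,c\ \mathsf{then}\ f\,c\ \mathsf{else}\ \lnot f\,c .
\end{aligned}$$
By induction on the number $i$ represented by $c$, the term $\mathsf{low}_j\,f\,c$ tests whether some digit below $i$ is 1. Decrementing flips a digit exactly when all lower digits are 0, and incrementing flips it exactly when they are all 1. So the operations are correct. The new rules have order at most $j+1$. $\square$

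### A.2 Optimism and fuel

*Proof of Lemma 3.2.* Write $t=C[\bar v/\bar z]$ and $t^\circ=C[\mathsf{ok}/\bar z]$, where $\bar z$ are ground variables and $\bar v$ are the maximal proper ground subterms of $t$. Head rewriting commutes with both substitutions. There are three cases.

- The rewriting of $C$ is infinite. Then $t$ and $t^\circ$ both diverge.
- It reaches a term headed by a terminal. Then both converge.
- It reaches some $z_i$. Then $t^\circ$ converges and $t\to^*v_i$.

The first claim follows. For the second, use induction on the size of $t$. If $t^\circ$ diverges, take $t'=t$. Otherwise we are in the third case, and $v_i$ is a smaller divergent term. $\square$

*Proof of Lemma 3.3.* Unrolling $t$ to depth $j$ without replacing its terminals gives the $j$-th Kleene approximant of its tree. The root of this approximant is a terminal exactly when $t^{(j)}$ normalises to $\mathsf{ok}$. So $t$ converges if and only if some $t^{(j)}$ normalises to $\mathsf{ok}$. We show that $j=N$ suffices.

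Consider the closed simply typed $\lambda$-terms over $\mathsf{ok}$ and $\Omega$. Write $u\lesssim v$ if, for all such terms $\bar w$, the term $v\,\bar w$ normalises to $\mathsf{ok}$ whenever $u\,\bar w$ does.

This preorder is preserved by all contexts, which is an instance of Milner's context lemma [15]. To see it, let $R$ be the logical relation that equals $\lesssim$ at $\iota$. By the fundamental lemma, $R$ is preserved by contexts and is reflexive. Reflexivity gives $R\subseteq{\lesssim}$. Conversely, if $u\lesssim v$ and $\bar w\mathrel R\bar w'$, then $u\,\bar w\lesssim u\,\bar w'\lesssim v\,\bar w'$. Hence $R={\lesssim}$.

Since $F^{(0)}$ is least, it follows that $F^{(j)}\lesssim F^{(j+1)}$ for all $F$ and $j$. Moreover, once a step changes the equivalence class of no $F^{(j)}$, no later step does. It remains to bound by $N$ the number of steps that change some class.

A sort of order at most 1 and arity at most $s$ has at most $s+2$ classes: the projections and the two constant functions. For $n=1$, each of at most $s$ nonterminals therefore changes class at most $s+1$ times, as required.

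In general, a class is determined by the set of tuples of argument classes that it sends to $\mathsf{ok}$. For arguments of order at most $j$, the number of tuples is thus at most $\tau_j$, where $\tau_1=(s+2)^s$ and $\tau_{j+1}=2^{s\tau_j}$. Each changing step adds a tuple to the set of some nonterminal. For $n\ge2$ there are hence at most $s\tau_{n-1}$ such steps. Estimate (4), with $r=s$, $\nu_j=s\tau_j$ and $w=2s^2$, gives $s\tau_{n-1}\le N$. $\square$

### A.3 Evaluation and chains

*Proof of Lemma 4.3.* Interpret sorts over $o$ by monotone functions over $0<1$. Let $L$ be the product, over all $F:\sigma$ and $q\in Q$, of the lattices that interpret $\lfloor\sigma\rfloor$.

There are at most $r$ factors, and all arities are at most $r$. So a chain in $L$ has at most $r\tau_n$ strict steps, where $\tau_1=2^r$ and $\tau_{j+1}=2^{r\tau_j}$. By (4), with $\nu_j=r\tau_j$ and $w=2r$, this number is at most $N$.

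Define a monotone map $\Phi:L^{d+1}\to L$. The $(F,q)$-component of $\Phi(y_0,\dots,y_d)$ is the meaning of $\lambda\lfloor\bar x\rfloor.\,\lfloor t^c\rfloor_{q,0}$, for $\mathcal R(F)=\lambda\bar x.\,t$, when each subterm $Y_{G,q',m}\,c$ is read as $y_m(G,q')$.

Regard $e_m$ as the top or bottom element of $L$. Put $g_0=\Phi$ and
$$g_{m+1}(y_{m+1},\dots,y_d)=h^N(e_m),\qquad\text{where }h=g_m(-,y_{m+1},\dots,y_d).$$
All these maps are monotone. By the bound on chains, $h^N(e_m)$ is a fixpoint of $h$.

For a clock $c$, define $y_d(c),\dots,y_0(c)$ in this order, and then $x(c)$, by
$$y_m(c)=h_{m,c}^{\,c_m}(e_m),\qquad h_{m,c}=g_m(-,y_{m+1}(c),\dots,y_d(c)),\qquad x(c)=\Phi(y_0(c),\dots,y_d(c)).$$
The element $y_m(c)$ depends only on $c_m,\dots,c_d$. If $c_0=\dots=c_{m-1}=N$, then the fixpoint property and induction on $m$ give $x(c)=h_{m,c}(y_m(c))$. Consequently,
$$y_m(c)=e_m\ \text{ if }c_m=0,\qquad y_m(c)=x(\mathrm{dec}_m\,c)\ \text{ if }c_m>0,\qquad y_m(c)=x(\mathrm{keep}_m\,c)\ \text{ if }c_m=N.\tag{5}$$

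Let $\mathrm{val}(t,q)$ be the meaning of $\lfloor t\rfloor_{q,0}$ when each $Y_{F,q',m}\,c$ is read as $y_m(c)(F,q')$. Property (b) follows from (3).

For (c), note that $\mathrm{val}\,P$ is $y_p(c)(F,q)$ applied to the meanings of the lists $\lfloor u_i\rfloor_{\ge0}$. By (3), $\mathrm{val}\,P[c']$ is $x(c')(F,q)$ applied to the same arguments. So (c) follows from (5).

For (a), say that a closed term of sort $o$ *realises* a bit if it is $\approx$-equal to it, and extend this to a logical relation. Terms built from variables, constants, $\land$, $\lor$, application and abstraction realise their meanings when realisers are substituted for their free variables. In the case of abstraction the $\beta$-step is permitted, because a Boolean realiser equals a constant.

We claim that $Y_{F,q,m}\,c$ realises $y_m(c)(F,q)$ and that $X_{F,q}\,c$ realises $x(c)(F,q)$. Use lexicographic induction on $(c_d,\dots,c_0)$. The claim for $Y$ follows from (5), since $\mathrm{dec}_m\,c$ is smaller than $c$ when $c_m>0$. The claim for $X$ then follows from the definition of $\Phi$.

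Hence $\lfloor t\rfloor_{q,0}\approx\mathrm{val}(t,q)$ for every position, and (3) gives (a). $\square$

*Proof of Lemma 4.4.* Arrange the unfoldings in a forest, where $j'$ is a child of $j$ if the occurrence unfolded at $j'$ was born at $j$. Suppose that the forest has no infinite branch. Then its nodes have ordinal ranks that decrease from parent to child.

Label each occurrence by the rank of its birth, and label the initial occurrences by a larger ordinal. Forgetting tags and states, we obtain an infinite run of the system
$$a\,\bar u\leadsto u_i,\qquad F^\alpha\,\bar u\leadsto t^\beta[\bar u/\bar x]\quad(\beta<\alpha),$$
where $t^\beta$ is the body of $F$ with all nonterminals labelled $\beta$.

We show that this system terminates. Call a closed ground term *reducible* if it has no infinite run. Call a closed term of higher sort reducible if it sends reducible arguments to reducible terms. Terminals are reducible, and application preserves reducibility.

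Each $F^\alpha$ is reducible, by induction on $\alpha$. Indeed, for reducible $\bar u$, every successor of $F^\alpha\,\bar u$ is an applicative combination of reducible terms. So all closed terms are reducible, a contradiction. $\square$

### A.4 Truth tables and simulation

*Proof of Lemma 5.2.* In the given rules, replace $o$ by $\iota$, conditionals by $\mathsf{cond}$, and the constants by $\mathsf{tt}$ and $\mathsf{ff}$. Let $E'$ be the image of $E$.

Interpret the original rules in the continuous model over the flat domain of Booleans, where $\approx$ is sound. Relate a tree $T$ to the element $\mathrm{ev}(T)$ of this domain, and extend this to a logical relation. Since $\mathrm{ev}$ is strict and continuous, the relation holds between least elements and is closed under suprema of chains. It also relates corresponding constants, so it relates the least fixpoints. Hence the tree of $E'\,x$ evaluates to $f(x)$.

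Add the start symbol $D_0$ and the rules
$$D_l=\lambda x_1\dots x_l.\ \mathsf{br}\,(D_{l+1}\,\bar x\,\mathsf{ff})\,(D_{l+1}\,\bar x\,\mathsf{tt})\quad(l<k),\qquad D_k=\lambda\bar x.\ \mathsf{probe}\,(E'\,\bar x).$$
Apply lambda lifting and then Theorem 3.1. The last step does not affect $\varphi$, because $\mathrm{ev}$ is undefined on both $\bot$ and $b^\omega$. $\square$

*Proof of Lemma 5.3.* Take a one-tape machine for $f$ that never moves left of cell 0, and that finally idles on cell 0 with its answer. In its computation table, each entry is a function $\Delta$ of the three neighbouring entries in the previous row.

Take counters of level $n$ and width $w=O(m)$, such that $\exp_n(w)$ exceeds the running time by more than $m+2$. The tape may then be taken to be circular of length $\exp_n(w)$. For each table symbol $\gamma$, define
$$\begin{aligned}\mathit{Cell}_\gamma\,\bar x\,t\,i={}&\mathsf{if}\ \mathsf{zero}\,t\ \mathsf{then}\ \mathit{Init}_\gamma\,\bar x\,i\ \mathsf{else}\\ &\bigvee_{\Delta(\alpha,\beta,\beta')=\gamma}\mathit{Cell}_\alpha\,\bar x\,t'\,(\mathsf{pred}\,i)\land\mathit{Cell}_\beta\,\bar x\,t'\,i\land\mathit{Cell}_{\beta'}\,\bar x\,t'\,(\mathsf{inc}\,i),\end{aligned}$$
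where $t'$ abbreviates $\mathsf{pred}\,t$.

The rule $\mathit{Init}_\gamma$ describes the first row. It tests $\mathsf{zero}\,(\mathsf{pred}^l\,i)$ for $l=0,\dots,m-1$ and reads the corresponding input bit. If all the tests fail, the cell is blank. Since $n\ge2$, a counter is a single term, so this rule has size $O(m^2)$.

By induction on the number represented by $t$, the term $\mathit{Cell}_\gamma\,x\,t\,i$ is $\approx$-equal to the truth value of "entry $(t,i)$ is $\gamma$". Put $E=\lambda\bar x.\ \mathit{Cell}_{\gamma_1}\,\bar x\ \mathsf{max}\ (\mathsf{inc}\ \mathsf{max})$, where $\gamma_1$ is the symbol for idling with answer 1. Counters have order $n-1$, so all the rules have order at most $n$. $\square$
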